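# How many orders of response does a dead time require? Sharp bounds for blind gates driven by Poisson shot noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a system that receives Poisson shot noise through a gate. The gate is blind: its state may depend on the events it has passed and on independent noise, but not on the events it has lost. We prove that if every event passes with probability at most $q$, the response functions of orders $1$ to $n$ leave at least the fraction $(1-q)^n$ of the variance of any observable unexplained. For a nonparalyzable detector with fixed dead time and constant input intensity, every linear filter of the output attains this bound at all orders. Among stationary blind gates with one input and $0<q<1$, no other gate attains it at any order $n\ge2$. For systems behind this detector, each response function also determines all those of lower order. We obtain a sharp limit on the transfer of input correlations and discuss depressing synapses and refractory neurons. For inputs read in temporal order, our bound removes the factor $n$ from the Schramm–Steif inequality.

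## I. Introduction

Many devices that are driven by random events miss some of them. A photon counter is dead after a detection, a release site of a synapse is empty after a release, and a neuron ignores its input while it is refractory. Which events are lost depends on the earlier ones, so these systems are nonlinear.

Such a nonlinearity is commonly described by response functions of increasing order. For Poisson input, they are also the kernels of an orthogonal expansion of the output [1–3]. Stubenrauch and Lindner [4] related them to input-output cross-correlations. They tested the first-order relation on a detector with dead time and showed how it continues to higher orders. Their relations tell us how to measure each order. Here we ask how many orders are needed to account for the output.

Partial answers come from three directions. The time-dependent rate of a dead-time counter is well understood [5], but this concerns one particular device and its mean output. Fluctuation-response inequalities bound the share of the variance that the linear response can explain [6,7]. At higher orders, the best general bound known to us is that of Schramm and Steif [8], which Last, Peccati, and Yogeshwaran extended to Poisson processes [9]. If each part of the input is inspected with probability at most $q$, it limits the share of order $n$ to $nq$. Thus at least of the order of $q^{-1/2}$ terms are needed.

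In this paper we show that the correct scale is $q^{-1}$ for gates that are causal and blind to the events they lose, and we find the optimal bound at every order. We then solve the nonparalyzable detector of Ref. [4] and find that it attains all these bounds at once. Next, we prove that this property singles it out among stationary blind gates with one input. After two applications to neural systems, we give a variant for a time-dependent efficiency.

## II. Fluctuation-response inequalities for blind gates

The input $\eta(t)=\sum_i\delta(t-t_i)$ is a Poisson process on the real line with locally integrable intensity $\lambda(t)>0$. Each event carries an independent mark $u_i$, uniform on $[0,1]$. All other randomness, such as thermal noise or an initial condition, is collected in a variable $\zeta$ that is independent of the marked input.

A *gate* is a predictable functional $\vartheta(t)\in[0,1]$ of $\zeta$ and of the marked input before $t$. It registers the events

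$$y(t)=\sum_i \mathbf 1\{u_i<\vartheta(t_i)\}\,\delta(t-t_i).$$

We call the gate *blind* if $\vartheta(t)$ is also a predictable functional of $\zeta$ and of $y$ before $t$. Its efficiency is $q(t)=\langle\vartheta(t)\rangle$, and we write $q=\sup_t q(t)$. An *observable* is any real square-integrable functional $X$ of $y$ and $\zeta$. The system behind the gate is thus arbitrary.

We first recall the response functions. Let $d\tilde\eta=(\eta-\lambda)\,dt$. Define iterated integrals by $J_0=1$ and

$$J_n[h]=\int_{t_1>\dots>t_n}h(t_1,\dots,t_n)\,d\tilde\eta(t_n)\cdots d\tilde\eta(t_1).$$

We abbreviate by $\int_>$ the integral over $t_1>\dots>t_n$ with weight $\lambda(t_1)\cdots\lambda(t_n)$. Integrals of different order are orthogonal, and $\langle J_n[h]^2\rangle=\int_>h^2$. Together they span all square-integrable functionals of $\eta$ [3]. The kernels $K_n$ of $X$ are defined by

$$\langle X\,J_n[h]\rangle=\int_> h\,K_n\qquad\text{for all }h, \tag{1}$$

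and are extended to symmetric functions.

Now modulate the intensity to $\lambda+\varepsilon\nu\geq0$, with $\nu/\lambda$ bounded and of compact support. The likelihood ratio is $\sum_n\varepsilon^nJ_n[(\nu/\lambda)^{\otimes n}]$, so that

$$\langle X\rangle_\varepsilon=\langle X\rangle+\sum_{n\ge1}\frac{\varepsilon^n}{n!}\int K_n(t_1,\dots,t_n)\,\nu(t_1)\cdots\nu(t_n)\,dt_1\cdots dt_n .$$

Hence $K_n$ is the response function of order $n$. For $n=1,2$, Eq. (1) expresses the cross-correlation–response relations of Ref. [4].

The quantities of interest are

$$V_n=\int_>K_n^2,\qquad R_n=\operatorname{Var}X-V_1-\dots-V_n . \tag{2}$$

Here $V_n$ is the variance explained by order $n$, and $R_n$ is the mean squared error of the best model of degree $n$ in the input. We set $R_0=\operatorname{Var}X$, $K_0=\langle X\rangle$, and $V_0=\langle X\rangle^2$. Where necessary, the observable is indicated in square brackets.

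To relate successive orders, we use the innovation of the registered events, $dM=(y-\lambda\vartheta)\,dt$. Because the gate is blind, every observable has a representation

$$X=X_\circ+\int\phi(t)\,dM(t). \tag{3}$$

The term $X_\circ$ is known in the remote past, and $\phi(t)$ is a predictable functional of $\zeta$ and $y$ (App. A). Every jump of $M$ is a jump of $\tilde\eta$. For predictable, square-integrable $\alpha$ and $\beta$, the Itô isometry therefore reads

$$\Big\langle\int \alpha\,dM\int \beta\,dM\Big\rangle=\Big\langle\int \alpha\,dM\int \beta\,d\tilde\eta\Big\rangle=\int\lambda\,\langle\vartheta\,\alpha\beta\rangle\,dt, \tag{4}$$

and $X_\circ$ is orthogonal to all these integrals. In particular,

$$R_0[X]=\operatorname{Var}X_\circ+\int\lambda\,\langle\vartheta\phi^2\rangle\,dt. \tag{5}$$

The key point is that, for almost every $t$,

$$X_t\equiv\vartheta(t)\phi(t)$$

is again an observable behind the same gate. We insert Eq. (3) into Eq. (1) and apply Eq. (4) with $\beta(t)=J_{n-1}[h(t,\cdot)]$. This gives

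$$K_n[X](t,t_2,\dots,t_n)=K_{n-1}[X_t](t_2,\dots,t_n),\qquad t>t_2>\dots>t_n . \tag{6}$$

Since $X_t$ depends on the past only, its kernels vanish if any argument exceeds $t$. Squaring and integrating yields, for $n\ge1$,

$$V_n[X]=\int\lambda\,V_{n-1}[X_t]\,dt . \tag{7}$$

Subtracting Eq. (7) for the orders $1,\dots,n$ from Eq. (5), we find

$$R_n[X]=\operatorname{Var}X_\circ+\int\lambda\,\Big\{\big\langle\vartheta(1-\vartheta)\phi^2\big\rangle+R_{n-1}[X_t]\Big\}\,dt . \tag{8}$$

At first order, the Cauchy–Schwarz inequality and Eq. (5) give

$$V_1[X]=\int\lambda\,\langle\vartheta\phi\rangle^2dt\le\int\lambda\,q(t)\,\langle\vartheta\phi^2\rangle\,dt\le q\,R_0[X]. \tag{9}$$

Suppose that $V_n\le qR_{n-1}$ holds for all observables. It then holds for $X_t$, and Eqs. (7) and (8) imply

$$V_{n+1}[X]\le q\int\lambda\,R_{n-1}[X_t]\,dt\le q\,R_n[X].$$

By induction we arrive at our main result. *For Poisson input, every blind gate, every observable, and every $n\ge1$,*

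$$V_n\le q\,R_{n-1},\qquad\text{and hence}\qquad R_n\ge(1-q)^n\operatorname{Var}X . \tag{10}$$

Each order can explain at most the fraction $q$ of what the lower orders have left over. Stationarity is not required, and no processing behind the gate can circumvent the bound.

The case $n=1$ is known. It is the Cramér–Rao bound for the registered events, and Zheng and Lu [7] derive inequalities of this type from a single use of the martingale representation. The idea of applying the Cauchy–Schwarz inequality to the inspected part of the input is due to Schramm and Steif [8].

Their inequality and its Poisson version [9] read $V_n\le nq\langle X^2\rangle$ and allow the input to be inspected in any adaptive order. Temporal order lets us remove the factor $n$ and replace the total variance by the remainder. As shown in Sec. III A 4, Eq. (10) fails without it.

### A. Extension: frequency domain and several inputs

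Let $\lambda$ be constant. Let $x(t)$ be an output of the system that is jointly stationary with $\eta$ and has a power spectrum $S_x$. Its orthogonal components are stationary as well, with spectra $S_n$. In particular, $S_1=\lambda|\chi|^2$, where $\chi$ is the susceptibility.

For $X=\int f x\,dt$ we have $V_n=\int|\hat f|^2S_n\,d\omega/2\pi$, with $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$. Since the test function $f$ is arbitrary, Eq. (10) holds at almost every frequency:

$$S_n(\omega)\le q\,\big[S_x(\omega)-S_1(\omega)-\dots-S_{n-1}(\omega)\big]. \tag{11}$$

The derivation also covers finitely many independent Poisson inputs $\eta_c$. The gate $\vartheta_c$ of each may depend on the events registered in all channels. Every time argument then carries a channel index, and every time integral includes a sum over it. Equation (10) holds with $q=\sup_{c,t}\langle\vartheta_c(t)\rangle$.

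### B. Extension: partly shared input

Consider two systems with inputs $\eta_0+\eta_1$ and $\eta_0+\eta_2$. The three Poisson processes are independent. The shared one has intensity $\rho\lambda$ and the other two have intensity $(1-\rho)\lambda$, with $0\le\rho<1$. Each system has its own independent marks and noise, and its own blind gate of efficiency at most $q$.

We average the observables $X$ and $X'$ over their marks and noise and expand them in iterated integrals. In the covariance, every integration contributes a factor $\rho$, so that

$$\operatorname{Cov}(X,X')=\sum_{n\ge1}\rho^n\int_>K_nK_n'.$$

Summation by parts and Eq. (10) give

$$\sum_{n\ge1}\rho^nV_n=(1-\rho)\sum_{n\ge1}\rho^n(R_0-R_n)\le\frac{\rho q}{1-\rho+\rho q}\,R_0 .$$

By the Cauchy–Schwarz inequality, the correlation coefficient $\rho_{\rm out}$ of any two nonconstant observables obeys

$$\frac{|\rho_{\rm out}|}{1-|\rho_{\rm out}|}\le q\,\frac{\rho}{1-\rho}. \tag{12}$$

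Thus the outputs decorrelate as soon as the unshared fraction $1-\rho$ is large compared with $q$. The bound of Refs. [8,9] gives this conclusion only for $1-\rho\gg\sqrt q$.

## III. Applications of the inequalities

### A. Particle detector

A nonparalyzable detector is dead for a fixed time $\tau$ after each registered event. Its gate is

$$\vartheta=1-b*y,\qquad b=\mathbf 1_{(0,\tau]}, \tag{13}$$

which is blind. We take $\lambda$ constant. An input event that follows a gap longer than $\tau$ is always registered, and such gaps occur arbitrarily far in the past. Equation (13) therefore has a unique stationary solution. Averaging it gives $q=1/(1+\lambda\tau)$.

#### 1. Exact share of each order

In terms of the innovation, Eq. (13) reads

$$(\vartheta-q)+\lambda\,b*(\vartheta-q)=-b*dM .$$

The function $1+\lambda\hat b(\omega)$ has no zeros for $\operatorname{Im}\omega\ge0$. Indeed, it is positive at $\omega=0$. Any other zero would require $\lambda e^{i\omega\tau}=\lambda-i\omega$, where the left side has modulus at most $\lambda$ and the right side has a larger modulus.

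By the Paley–Wiener theorem for Volterra equations [10], the solution $k$ of $k+\lambda b*k=-b$ on $(0,\infty)$ is then integrable. The same equation shows that it is bounded. Convolving with $\delta+\lambda k$, we obtain

$$\vartheta(t)=q+\int_{-\infty}^tk(t-s)\,dM(s),\qquad \hat k=-\frac{\hat b}{1+\lambda\hat b}. \tag{14}$$

Since $\vartheta$ takes only the values $0$ and $1$, its variance is $q(1-q)$. By Eq. (4), the variance also equals $\lambda q\int k^2$. Hence

$$\lambda\int_0^\infty k(t)^2\,dt=1-q . \tag{15}$$

Now take a linear observable $X=\int f\,(y-\lambda q)\,dt$ with $f\in L^2$. Equation (14) turns it into $X=\int g\,dM$, where $g(s)=f(s)+\lambda\int f(t)k(t-s)\,dt$. Thus $X_t=g(t)\vartheta(t)$ and $\operatorname{Var}X=\lambda q\int g^2$. Repeated use of Eqs. (6) and (14) gives

$$K_n(t_1,\dots,t_n)=q\,g(t_1)\prod_{i=1}^{n-1}k(t_i-t_{i+1}),\qquad t_1>\dots>t_n . \tag{16}$$

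When we square and integrate, each factor $k$ contributes $1-q$. *For every linear observable of the stationary nonparalyzable detector,*

$$V_n=q(1-q)^{n-1}\operatorname{Var}X,\qquad R_n=(1-q)^n\operatorname{Var}X . \tag{17}$$

Equivalently, $S_n=q(1-q)^{n-1}S_y$ with $S_y=\lambda q/|1+\lambda\hat b|^2$. The spectrum develops sharp peaks for long dead times, yet it is divided among the orders in the same proportions at every frequency. The mean order is $1+\lambda\tau$. For $\lambda\tau=10$, it takes 25 orders to explain 90% of the variance. The law applies to the pulse current of Ref. [4] after subtraction of the additive thermal noise.

Equation (17) shows that Eqs. (10) and (11) cannot be improved for any $n$ or any $0<q<1$. Two identical detectors also attain Eq. (12). That equation therefore gives the exact maximal correlation between their records, taken over all linear and nonlinear observables.

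The kernels (16) are the perturbation series of the rate equation in Ref. [5]. Their squares describe a terminating renewal process, as do the spectral sets that Tsirelson and Warren and Watanabe found for coalescing flows [11].

#### 2. A relation between successive orders

Now let $X$ be any observable behind this detector. Since $X_t\vartheta(t)=X_t$, we have

$$\langle X_t\,[\vartheta(t)-q]\rangle=(1-q)\,K_1(t).$$

We can also evaluate the left side with Eq. (14), using the representation (3) of $X_t$ and Eqs. (4) and (6). The result is $\lambda\int_{-\infty}^t k(t-s)K_2(t,s)\,ds$. The recursion (6) carries this identity to all orders: *for almost all $t_1>\dots>t_n$,*

$$K_n(t_1,\dots,t_n)=\frac{\lambda}{1-q}\int_{-\infty}^{t_n}k(t_n-s)\,K_{n+1}(t_1,\dots,t_n,s)\,ds . \tag{18}$$

Whatever system is placed behind the detector, its second-order response determines its linear response, and likewise at higher orders. The Cauchy–Schwarz inequality and Eq. (15) further give

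$$V_{n+1}\ge(1-q)\,V_n,\qquad n\geq1. \tag{19}$$

In particular, the response series cannot terminate unless it vanishes altogether. No finite-variance statistic of a single record, even a randomized one, can therefore estimate a nonzero linear functional of the intensity without bias for all modulations.

#### 3. Uniqueness of the detector

Let $\lambda$ be constant, let the gate be blind, and let $(y,\vartheta)$ be stationary with $0<q<1$. Equality in Eq. (9) holds exactly when $X_\circ$ is constant and $\phi(t)$ is deterministic on $\{\vartheta(t)>0\}$. This means

$$X=\langle X\rangle+\int g\,dM,\qquad g\in L^2 . \tag{20}$$

Every such gate thus attains the bound at first order.

The second order is different. Suppose that a nonconstant observable has $R_n=(1-q)^nR_0$ for some $n\ge2$. Then $V_1=qR_0$ and $V_2=qR_1$. The first equality gives Eq. (20) with $g\ne0$, so $X_t=g(t)\vartheta(t)$. By Eqs. (7) and (8), the second becomes

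$$0=qR_1-V_2=\int\lambda g^2\Big\{q\,\langle\vartheta(1-\vartheta)\rangle+q\operatorname{Var}\vartheta(t)-V_1[\vartheta(t)]\Big\}\,dt .$$

Both $\langle\vartheta(1-\vartheta)\rangle$ and $q\operatorname{Var}\vartheta(t)-V_1[\vartheta(t)]$ are nonnegative, so both vanish for some $t$. The observable $\vartheta(t)$ then has the form (20) itself. By stationarity, there is a single $k\in L^2(0,\infty)$ such that, for every $t$, almost surely

$$\vartheta(t)\in\{0,1\},\qquad \vartheta(t)=q+\int_{-\infty}^tk(t-s)\,dM(s). \tag{21}$$

In App. B we show that these two conditions force Eq. (13). *A stationary blind gate with one input and $0<q<1$ attains $R_n=(1-q)^n\operatorname{Var}X>0$ at some order $n\ge2$ if and only if it is the nonparalyzable detector with $\tau=(1-q)/(q\lambda)$.* By Eq. (20), the observables that attain the bound are then exactly the linear ones, up to a constant.

#### 4. Limitations for paralyzable detectors and acausal reading

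Suppose that $|X|\le1$ and that $X$ depends only on the input in a window of length $T$. The kernel $K_n$ is the mean of an alternating sum of $2^n$ values of $X$ [3]. Hence $V_n\le(4\lambda T)^n/n!$, and $R_n$ decays faster than any geometric sequence.

In a paralyzable detector, lost events restart the dead time. Its count in $(0,\tau]$ is bounded by one and depends only on the input in $(-\tau,\tau]$. It therefore violates Eq. (10) for large $n$, so blindness cannot be dropped.

Temporal order cannot be dropped either. To decide whether a window is empty, start at a uniformly random point and scan the window cyclically until the first event is found. Each instant is inspected with probability $(1-e^{-\lambda T})/(\lambda T)<1$, but the remainders again decay faster than geometrically.

### B. Depressing synapse

A filled release site responds to an input event with probability $p$ and is then empty. It refills at the next tick of an independent Poisson clock of rate $1/\tau$. This gate is blind. For constant $\lambda$, its stationary efficiency is $q=p/(1+p\lambda\tau)$. Equations (10) and (12) thus apply to any neuron that receives its input through such a site.

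For the release train itself, we can again compute every order. The conditional mean $\bar\vartheta=\langle\vartheta\,|\,\eta\rangle$ obeys the standard equation of synaptic depression [12],

$$\frac{d\bar\vartheta}{dt}=\frac{p-\bar\vartheta}{\tau}-p\,\bar\vartheta(t^-)\,\eta .$$

Therefore $\bar\vartheta=q+k*(\bar\vartheta\,d\tilde\eta)$ with $k(t)=-p\,e^{-(1/\tau+p\lambda)t}$. Since $\langle y\,|\,\eta\rangle=\bar\vartheta\eta$, linear observables have the kernels (16) with this $k$. It follows that

$$V_{n+1}=\tfrac12(p-q)\,V_n .$$

The shares decay faster than Eq. (19) would allow, which shows that this equation does not extend to all blind gates. Equation (10) still holds, because part of the variance is now internal noise that no order explains.

### C. Refractory neurons and recurrent networks

Consider an integrate-and-fire neuron with instantaneous synapses that discards its input for a time $\tau_{\rm ref}$ after each spike. We start it at time zero in a stationary state, include this state in $\zeta$, and set $\vartheta=0$ before. The gate is blind, with $q=1-r\tau_{\rm ref}$ at firing rate $r$.

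Whatever the subthreshold dynamics, every observable then satisfies

$$R_n\ge(r\tau_{\rm ref})^n\operatorname{Var}X .$$

Equation (12) limits the transfer of correlations between two such neurons, a quantity usually studied for specific models and weak correlations [13]. The bounds are informative at high firing rates and become void without a refractory period.

The same reasoning applies to a stationary recurrent network of such neurons, each with an independent external Poisson input [14]. By Sec. II A, Eq. (10) holds for the response to the external inputs, with $q=1-\tau_{\rm ref}\min_i r_i$. The connectivity plays no role beyond setting the rates.

## IV. A further variant: time-dependent efficiency

Equation (10) uses only the largest value of $q(t)$. We now keep the time dependence. Consider a blind gate with values in $\{0,1\}$ and no additional noise, so that all observables are functionals of $\eta$. Let $D_tX$ be the change of $X$ caused by one extra input event at $t$. The expansion of $D_tX$ in iterated integrals [3] gives

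$$Q[X]\equiv\int\lambda\,q(t)\,\langle(D_tX)^2\rangle\,dt=\sum_{n\ge1}\int_>K_n^2\,\sum_{i=1}^nq(t_i).$$

We separate the latest time by means of Eq. (6), and use $\langle X_t\rangle^2\le q(t)\langle X_t^2\rangle$:

$$Q[X]=\int\lambda\,\big\{q(t)\langle X_t^2\rangle+Q[X_t]\big\}\,dt\ \ge\ V_1[X]+\int\lambda\,Q[X_t]\,dt .$$

By induction and Eq. (7), $Q[X]\ge V_1+\dots+V_n$ for every $n$. Therefore

$$\operatorname{Var}X\le\int\lambda(t)\,q(t)\,\langle(D_tX)^2\rangle\,dt . \tag{22}$$

This sharpens the Poincaré inequality for Poisson processes by the weight $q(t)$. Linear observables of the nonparalyzable detector give equality. Equation (22) is a counterpart, for real observables and squared differences, of the decision-tree inequality of O'Donnell, Saks, Schramm, and Servedio [15] and its Poisson version [9]. Those results allow any order of inspection and are stated in their sharp form for absolute differences.

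## V. Summary and outlook

We determined how quickly the response functions of a Poisson-driven system can exhaust its fluctuations when the input passes a blind gate. The unexplained variance decays no faster than $(1-q)^n$. The nonparalyzable detector reaches this limit at all orders and frequencies. In the stationary case with one input, it is the only blind gate that reaches it beyond first order. For systems behind this detector we also found an exact relation between successive response functions.

Two questions remain open. Our uniqueness result concerns exact equality, and we do not know whether a gate that nearly attains the second-order bound must be close to a fixed dead time. We have also not classified the extremal gates with several inputs.

## Appendix A: Martingale representation

We use the following theorem [16]. Consider a nonexplosive point process with finitely many event types on $(s,\infty)$. Let its filtration be generated by an initial $\sigma$-field and by the process itself. Then every square-integrable functional equals its conditional mean given the initial $\sigma$-field, plus the integral of an essentially unique predictable process against the compensated point process.

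Let $\mathcal F_t$ be generated by $\zeta$ and the marked input up to $t$. Let $\mathcal G_t\subset\mathcal F_t$ be generated by $\zeta$ and $y$ up to $t$. Both filtrations are completed.

The process $y$ has $\mathcal F$-intensity $\lambda\vartheta$. By blindness, this intensity is $\mathcal G$-predictable, so it is also the $\mathcal G$-intensity. The theorem, with initial $\sigma$-field $\mathcal G_s$, gives

$$X=\langle X\,|\,\mathcal G_s\rangle+\int_s^\infty\phi\,dM .$$

By uniqueness, the integrands for different $s$ agree. As $s\to-\infty$, backward martingale convergence yields Eq. (3), with $X_\circ=\langle X\,|\,\mathcal G_{-\infty}\rangle$ and $\mathcal G_{-\infty}=\bigcap_s\mathcal G_s$.

Both $M$ and $\tilde\eta$ have $\mathcal F$-martingale increments, and their common jumps have intensity $\lambda\vartheta$. This gives Eq. (4). Finally, $X_\circ$ is $\mathcal F_s$-measurable for every $s$, so it is orthogonal to all integrals against $M$ or $\tilde\eta$.

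## Appendix B: Equation (21) implies a fixed dead time

### 1. The effect of one registered event

For $t>0$, Eq. (21) reads

$$\vartheta(t)+\lambda\int_0^tk(t-s)\,\vartheta(s)\,ds=m(t)+\sum_{0<s_i<t}k(t-s_i),$$

where the $s_i$ are the registered events and $m(t)=\langle\vartheta(t)\,|\,\mathcal F_0\rangle$. By Fubini's theorem, this holds almost surely for almost all $t$.

Linear Volterra equations have unique locally integrable solutions [10]. Define $w$ and $\vartheta^0$ on $(0,\infty)$ by

$$w+\lambda k*w=-k,\qquad \vartheta^0+\lambda k*\vartheta^0=m,$$

and set $w=0$ for nonpositive arguments. The function $w$ is deterministic. It is nonzero, because $\operatorname{Var}\vartheta=q(1-q)>0$ implies $k\neq0$. The function $\vartheta^0$ is $\mathcal F_0$-measurable. By linearity,

$$\vartheta(t)=\vartheta^0(t)-\sum_{0<s_i<t}w(t-s_i). \tag{B1}$$

Both sides are predictable and agree for almost all $t$. Almost surely, they therefore also agree at all input events.

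Given $\mathcal F_0$, the input in any window $(0,T]$ has zero, one, or two events with positive probability, at uniformly distributed times. Since $T$ is arbitrary, almost every history before time zero has the following properties.

1. $\vartheta^0\in\{0,1\}$ almost everywhere. We write $L=\{\vartheta^0=1\}$.
2. For almost every $s\in L$, the function $\vartheta^s=\vartheta^0-w(\cdot-s)$ lies in $\{0,1\}$ almost everywhere.
3. For almost every pair $s<s'$ with $s\in L$ and $\vartheta^s(s')=1$, the function $\vartheta^s-w(\cdot-s')$ lies in $\{0,1\}$ almost everywhere.

Since $q>0$, there is such a history for which $L$ has positive measure. We fix one. Properties 1 and 2 show that $w\in\{-1,0,1\}$ almost everywhere. Let $A=\{w=1\}$.

### 2. An event closes the gate at arbitrarily short delays

We claim that $A\cap(0,\varepsilon)$ has positive measure for every $\varepsilon>0$. Suppose that it is null for some $\varepsilon$. Then almost every pair $s<s'<s+\varepsilon$ in $L$ has $\vartheta^s(s')=1-w(s'-s)\ge1$, so property 3 applies.

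By properties 1 and 3, the values $w(t-s)$ and $w(t-s')$ cannot both be $1$ or both be $-1$. With $d=s'-s$, we conclude that

$$\int_0^Tw(a+d)\,w(a)\,da\le0\qquad\text{for all }T .$$

Such pairs exist with arbitrarily small $d$, because $L$ has positive measure. As $d\to0$, however, the integral tends to $\int_0^Tw^2$, which is positive for large $T$. This contradiction proves the claim.

### 3. An open gate stays open until the next event

Call a measurable set $L'\subset(0,\infty)$ *stable* if $s+a\in L'$ for almost all $(s,a)\in L'\times A$. We show that a stable set is null or, up to a null set, a half-line.

Stability says that $\mathbf 1_{L'}*\mathbf 1_A$ vanishes almost everywhere outside $L'$. By induction, so does $\mathbf 1_{L'}*\mathbf 1_A^{*j}$ for every $j$.

The convolution powers with $j\ge2$ are continuous. The set $O=\bigcup_{j\ge2}\{\mathbf 1_A^{*j}>0\}$ is therefore open, and it is closed under addition. By the previous step, it accumulates at zero.

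Take an interval $(\alpha,\beta)\subset O$ and a point $d\in O$ with $d<\beta-\alpha$. The translates of the interval by multiples of $d$ cover $(\alpha,\infty)$. Since $\alpha$ can be arbitrarily small, $O=(0,\infty)$. Consequently, $\sum_j\mathbf 1_{L'}*\mathbf 1_A^{*j}$ is positive everywhere to the right of the essential infimum of $L'$, and $L'$ contains almost all of these points.

By property 2, $L$ is stable and hence a half-line. Property 2 then excludes the value $w=-1$, so $w=\mathbf 1_A$. By property 3, for almost every $s\in L$ the set

$$\{t>s:\vartheta^s(t)=1\}=s+\big((0,\infty)\setminus A\big)$$

is stable as well. Up to a null set, we therefore have $A=(0,\tau)$ with $0<\tau\le\infty$.

### 4. Identification of the gate

The function $w$ does not depend on the history. For almost every history, $L$ is stable and thus null or a half-line. Hence $\vartheta^0=1$ almost everywhere after the first registered event that follows time zero.

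The same argument applies with any origin $-T$. By Eq. (B1), once an event has been registered after $-T$, the gate equals one minus the number of registered events in $(t-\tau,t)\cap(-T,\infty)$.

A stationary point process is almost surely either empty or unbounded in both directions. The event $E$ that $y$ is empty therefore belongs to $\mathcal G_{-\infty}$. Equation (21) gives $\langle\vartheta(t)\,|\,\mathcal G_{-\infty}\rangle=q$, so

$$0=\Big\langle\mathbf 1_E\int_0^1y\,dt\Big\rangle=\lambda q\,P(E).$$

Thus events have almost surely been registered arbitrarily far in the past. Letting $T\to\infty$, we obtain Eq. (13) for almost all $t$, which determines the registered events. Averaging gives $q=1-\lambda q\tau$, so $\tau=(1-q)/(q\lambda)$ is finite.
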